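# A One-Estimate Stability Proof for Composite Adaptive Control with Dual Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained stability proof for the dual adaptation controller of Goel and Basu Roy, which treats matched, bounded, time-varying parameters of bounded rate. Both estimators of the controller are shown to obey the same error model, so that one inequality for an error norm replaces three Lyapunov analyses. The inequality gives global uniform ultimate boundedness of the tracking and parameter errors, provided that the true parameter stays in the inner ball of the primary projection and the secondary estimate starts in the outer ball of its own projection. Both provisos are implicit in the original proof. The first does not follow from the printed choice of radius, and a scalar example shows that the theorem is false without it. Under initial excitation, the same inequality gives an explicit ultimate bound on the nominal parameter error when the reference is bounded, and exponential convergence when the parameter is constant.

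**Index Terms.** Adaptive systems, time-varying parameters, dual adaptation, projection, initial excitation.

## I. Introduction

Model reference adaptive control rests on a cancellation: the update law removes the product of the tracking and parameter errors from the derivative of a quadratic Lyapunov function [1], [2]. When the parameter varies, its derivative remains as a forcing term. The usual remedies are leakage, possibly toward a prior estimate [2], [3], and projection [4], [5]. Congelation of variables [6] instead splits the parameter into a constant and a perturbation.

Parameter convergence requires excitation as well. Composite laws [7] add prediction errors to the update, and two layers of filters allow persistent excitation to be replaced by initial excitation (IE) [8].

Goel and Basu Roy [9] combine these ideas by letting a primary estimate leak toward a secondary estimate of the constant component. Their main result, Theorem 1, states that the tracking and parameter errors are uniformly ultimately bounded (UUB). Their Theorems 2 and 3 treat the secondary estimate and the constant-parameter case. Each theorem has its own Lyapunov computation, followed by Young's inequality or completion of a square. The analysis also imports projection lemmas based on convexity [5] and an ultimate boundedness theorem [10, Thm. 4.18].

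The shortest earlier boundedness argument known to us first confines the estimate by projection and then treats the parameter error as a bounded offset in the Lyapunov function; see [11] and [12, Thm. 1]. Its residual bound does not vanish for constant parameters, so convergence needs a second argument. The closest precedent for our estimate is [13, Thms. 3 and 4], which differentiates the square root of the Lyapunov function for a composite law with a bounded regressor and no projection. That device is standard [10, Sec. 9.3]. Writing projection as a subtracted multiple of the outward normal is also known [5], [14].

This note keeps the classical Lyapunov function and its cancellation, and shortens the rest of the argument. The saving is modest for Theorem 1 alone and larger for the three theorems together. The contributions are as follows.

- Theorem 1 of [9] is proved from two one-line facts about the projection and one norm inequality. No convexity lemma, Young's inequality, ultimate boundedness theorem or prior bound on the primary estimate is used.
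- The three terms of the secondary law are merged into one. That law then becomes the primary error model with zero tracking error. Under IE, Theorems 2 and 3 follow from the same inequality, with a bounded reference needed only for the quantitative part of Theorem 2.
- Two tacit hypotheses of [9] are stated: the true parameter lies in the primary projection ball, and the secondary estimate is initialized in its admissible ball. A counterexample shows that the first cannot be dropped.

All references to [9] concern its arXiv version.

## II. Preliminaries

Write $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$, $\|X\|=\langle X,X\rangle^{1/2}$ and $\xi_+=\max\{\xi,0\}$. For symmetric $G\succ0$, let $\|X\|_G=\langle X,GX\rangle^{1/2}$. The Cauchy–Schwarz inequality gives $\langle X,Y\rangle\le\|X\|_{G^{-1}}\|Y\|_G$.

For $a,\epsilon>0$, let $f(\theta)=(\|\theta\|^2-a^2)/(2a\epsilon+\epsilon^2)$. Since $\nabla f$ is a positive multiple of $\theta$, the projection operator of [5, Def. 11] has the closed form

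$$
\mathrm{Proj}_G^{a,\epsilon}(\theta,y)=G(y-\kappa\theta),\qquad
\kappa=\frac{f(\theta)_+\,\langle\theta,Gy\rangle_+}{\langle\theta,G\theta\rangle}\ge0, \tag{1}
$$

with $\kappa=0$ at $\theta=0$. It is locally Lipschitz in $(\theta,y)$. For matrices, that definition is applied to the stacked columns. Thus the product $\nabla f\,\nabla f^T\Gamma y$ in [9, (9a)] is read as $\nabla f\langle\nabla f,\Gamma y\rangle$, as the projection properties invoked there require.

Two facts are needed. First, $\kappa\neq0$ only if $\|\theta\|>a$, so

$$
\kappa\langle\theta-w,\theta\rangle\ge\kappa\|\theta\|(\|\theta\|-\|w\|)\ge0\qquad\text{whenever }\|w\|\le a. \tag{2}
$$

Second, let $\dot\theta=\mathrm{Proj}_G^{a,\epsilon}(\theta,y)$. If $\|\theta\|\ge a+\epsilon$, then $f\ge1$ and $\langle\theta,\dot\theta\rangle=\langle\theta,Gy\rangle-f\langle\theta,Gy\rangle_+\le0$. Hence, for any input $y$,

$$
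\|\theta(t)\|\le\max\{a+\epsilon,\|\theta(t_0)\|\},\qquad t\ge t_0. \tag{3}
$$

## III. System Description

The plant and the reference model of [9] are

$$
\dot x=Ax+B\big(u+W^T(t)\phi(x)\big), \tag{4}
$$

$$
\dot x_m=A_mx_m+B_mr(t). \tag{5}
$$

Here $x,x_m\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $W(t)\in\mathbb R^{n_w\times n_u}$ is unknown. The known regressor $\phi:\mathbb R^n\to\mathbb R^{n_w}$ is locally Lipschitz, with no growth restriction. The matrix $B$ has full column rank, $A_m$ is Hurwitz, and $r$ is piecewise continuous. Fix $Q_m\succ0$, and let $P\succ0$ solve $A_m^TP+PA_m=-Q_m$.

## IV. Control Objective and Assumptions

Let $e=x-x_m$ and $\tilde W=\hat W-W$, where $\hat W$ estimates $W$. The goal is to show that $(e,\tilde W)$ is globally UUB. This means that it enters and stays in a fixed ball after a delay depending only on a bound for its initial value.

**Assumption 1.** There are known $K_x,K_r$ with $A=A_m-BK_x^T$ and $B_m=BK_r^T$.

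**Assumption 2.** $W(t)=W^*+\delta_W(t)$, where $W^*$ is constant, $\delta_W$ is locally absolutely continuous, and

$$
\|W^*\|\le\overline W,\qquad\|\delta_W(t)\|\le\bar\delta,\qquad\|\dot\delta_W(t)\|\le\bar\delta' \tag{6}
$$

for known constants $\overline W>0$ and $\bar\delta,\bar\delta'\ge0$.

The radius $\alpha>0$ of the primary projection is required to satisfy

$$
\|W(t)\|\le\alpha\qquad\text{for all }t\ge t_0. \tag{7}
$$

The choice $\alpha=\overline W+\bar\delta$ always does. The proof in [9] uses (7) when it discards the projection term, but the radius printed there, $\alpha^2=\overline W^2+\bar\delta^2$, does not guarantee it; see Remark 2.

## V. Adaptive Controller Design

The controller is that of [9].

### A. Control Input

The input is

$$
u=K_x^Tx+K_r^Tr-u_{ad},\qquad u_{ad}=\hat W^T\phi(x). \tag{8}
$$

By Assumption 1,

$$
\dot e=A_me-B\tilde W^T\phi(x). \tag{9}
$$

### B. Primary Parameter Estimator $\hat W(t)$

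For $\Gamma\succ0$ and $\sigma,\epsilon>0$,

$$
\dot{\hat W}=\mathrm{Proj}_\Gamma^{\alpha,\epsilon}\big(\hat W,\ \phi(x)e^TPB-\sigma(\hat W-\hat W^*)\big), \tag{10}
$$

where $\hat W^*$ is the secondary estimate. Put $\tilde W^*=\hat W^*-W^*$.

### C. Secondary Parameter Estimator $\hat W^*(t)$

Let $F_p[X](t)=\int_{t_0}^t\exp\{-p(t-\tau)\}X(\tau)\,d\tau$, and fix $p_f,p_{ff}>0$.

*1) First-layer filtering.* Define

$$
\phi_f=F_{p_f}[\phi(x)],\qquad z=F_{p_f}\big[(B^TB)^{-1}B^T(\dot e-A_me)+u_{ad}\big].
$$

The signal $z$ is $h+u_f$ in [9]. Integration by parts allows it to be computed without $\dot e$. By (9), the signal being filtered in $z$ is $W^T\phi(x)$, so

$$
z=W^{*T}\phi_f+\Delta_f,\qquad\Delta_f=F_{p_f}[\delta_W^T\phi(x)]. \tag{11}
$$

*2) Second-layer filtering.* Fix $T=t_0+T_{IE}$ with $T_{IE}>0$. Let $s(t)=0$ for $t<T$ and $s(t)=1$ for $t\ge T$. For $\gamma_1,\gamma_2,\gamma_3>0$, define the linear operation

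$$
L_t[X]=\gamma_1X(t)+\gamma_2F_{p_{ff}}[X](t)+\gamma_3s(t)F_{p_{ff}}[X](T).
$$

Its weights are nonnegative, with total at most $m=\gamma_1+(\gamma_2+\gamma_3)/p_{ff}$. With $\Gamma_*\succ0$, $\alpha^*=\overline W$ and $\epsilon^*>0$, the secondary law [9, (25)–(30)] reads

$$
\dot{\hat W}^*=\mathrm{Proj}_{\Gamma_*}^{\alpha^*,\epsilon^*}(\hat W^*,y^*),\qquad
y^*=L_t[\phi_fz^T]-L_t[\phi_f\phi_f^T]\,\hat W^*(t). \tag{12}
$$

The three summands of $L_t$ produce the terms $\gamma_1C_l$, $\gamma_2C_{ll}$ and $\gamma_3sC_{IE}$ of [9]. Substituting (11) treats them all at once:

$$
y^*=-R_*\tilde W^*+v_*,\qquad R_*=L_t[\phi_f\phi_f^T]\succeq0,\qquad v_*=L_t[\phi_f\Delta_f^T]. \tag{13}
$$

*3) Initial excitation.* The next assumption is used only in Theorems 2 and 3.

**Assumption 3.** There is $\gamma_{IE}>0$ such that $\int_{t_0}^{T}\phi_f\phi_f^T\,d\tau\succeq\gamma_{IE}I$ along the solutions considered.

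Keeping only the third summand of $L_t$ then gives

$$
R_*(t)\succeq\beta I\quad(t\ge T),\qquad\beta=\gamma_3\gamma_{IE}\exp\{-p_{ff}T_{IE}\}. \tag{14}
$$

## VI. Stability Analysis

Both estimators are instances of the error model

$$
\begin{aligned}
\dot e&=A_me-B\tilde\theta^T\psi,\qquad\tilde\theta=\theta-w,\\
\dot\theta&=\mathrm{Proj}_G^{a,\epsilon}\big(\theta,\ \psi e^TPB-R\tilde\theta+v\big).
\end{aligned} \tag{15}
$$

Here $\psi,R,v$ are locally bounded measurable signals, $R$ is symmetric, and $w$ is locally absolutely continuous.

**Lemma 1.** *Consider a solution of (15) on an interval starting at $t_1$. Suppose that, along it, $\|w\|\le a$, $R\succeq\mu G^{-1}$ and $e^TQ_me\ge2\mu e^TPe$ for a constant $\mu\ge0$. Put*

$$
N=\big(e^TPe+\|\tilde\theta\|_{G^{-1}}^2\big)^{1/2},\qquad d=v-G^{-1}\dot w .
$$

*Then*

$$
N(t)\le\exp\{-\mu(t-t_1)\}N(t_1)+\int_{t_1}^t\exp\{-\mu(t-\tau)\}\|d(\tau)\|_G\,d\tau. \tag{16}
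$$

*Proof.* The function $N$ is a norm of $(e,\tilde\theta)$, so it is locally absolutely continuous. Differentiate $N^2/2$ using (1). The cross terms cancel because $\langle\tilde\theta,\psi e^TPB\rangle=e^TPB\tilde\theta^T\psi$. By (2) and Cauchy–Schwarz, almost everywhere,

$$
\begin{aligned}
N\dot N&=-\tfrac12e^TQ_me-\langle\tilde\theta,R\tilde\theta\rangle-\kappa\langle\tilde\theta,\theta\rangle+\langle\tilde\theta,d\rangle\\
&\le-\mu N^2+N\|d\|_G .
\end{aligned} \tag{17}
$$

Thus $\dot N\le-\mu N+\|d\|_G$ where $N>0$. This also holds at almost every zero of $N$, since a zero is a minimum and $\dot N=0$ there. Multiply by $\exp\{\mu t\}$ and integrate. ∎

### A. Ultimate Boundedness of $e(t)$ and $\tilde W(t)$

Define

$$
\rho=\big(e^TPe+\|\tilde W\|_{\Gamma^{-1}}^2\big)^{1/2},\qquad
\lambda=\min\Big\{\frac{\lambda_{\min}(Q_m)}{2\lambda_{\max}(P)},\ \sigma\lambda_{\min}(\Gamma)\Big\},
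$$

$$
b^*=\max\{\alpha^*+\epsilon^*,\|\hat W^*(t_0)\|\},\qquad
c=\sigma\sqrt{\lambda_{\max}(\Gamma)}\,(\alpha+b^*)+\frac{\bar\delta'}{\sqrt{\lambda_{\min}(\Gamma)}} .
$$

**Theorem 1.** *Under Assumptions 1 and 2 and condition (7), every solution of the closed loop (4), (5), (8), (10), (12) exists on $[t_0,\infty)$ and satisfies*

$$
\rho(t)\le\exp\{-\lambda(t-t_0)\}\rho(t_0)+c/\lambda. \tag{18}
$$

*In particular, if $\|\hat W^*(t_0)\|\le\alpha^*+\epsilon^*$, then $c$ does not depend on the initial data and $(e,\tilde W)$ is globally UUB.*

*Proof.* Equations (9) and (10) are (15) with

$$
\theta=\hat W,\quad w=W,\quad G=\Gamma,\quad a=\alpha,\quad\psi=\phi(x),\quad R=\sigma I,\quad v=\sigma(\hat W^*-W),
$$

and Lemma 1 applies with $\mu=\lambda$. By (3), $\|\hat W^*\|\le b^*$. Hence the forcing

$$
d=\sigma(\hat W^*-W)-\Gamma^{-1}\dot\delta_W \tag{19}
$$

satisfies $\|d\|_\Gamma\le c$, and (16) gives (18) for as long as the solution exists.

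On a bounded time interval, $x=e+x_m$, $\hat W$ and $\hat W^*$ are therefore bounded. So are the states of the linear filters that they drive. Thus there is no finite escape time. ∎

**Remark 1.** The proof uses no excitation, no bound on $r$ or $\phi$, and no property of $y^*$. Moreover, (19) equals $\sigma(\tilde W^*-\delta_W)-\Gamma^{-1}\dot\delta_W$. So (16) also gives

$$
\limsup_{t\to\infty}\rho\le\frac1\lambda\Big[\sigma\sqrt{\lambda_{\max}(\Gamma)}\big(\bar\delta+\limsup_{t\to\infty}\|\tilde W^*\|\big)+\frac{\bar\delta'}{\sqrt{\lambda_{\min}(\Gamma)}}\Big].
$$

This quantifies the observation in [9, Remark 4] that an accurate secondary estimate removes $\overline W$ from the ultimate bound.

**Remark 2.** Theorem 1 is false without (7). Take scalar data

$$
A=A_m=-1,\quad B=B_m=1,\quad r=x_m=0,\quad\phi(x)=2x,\quad W^*=\overline W=3,\quad\delta_W\equiv\bar\delta=4 .
$$

Assumptions 1 and 2 hold, and the radius printed in [9] is $\alpha=5$. With $\epsilon=1$ and $\hat W(t_0)=0$, (3) gives $|\hat W|\le6$, while $W=7$. Then $\dot e=(13-2\hat W)e$, so $|e(t)|\ge\exp\{t-t_0\}|e(t_0)|$ for every choice of the adaptation gains.

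### B. Ultimate Boundedness of $\tilde W^*(t)$

Define $\rho_*=\|\tilde W^*\|_{\Gamma_*^{-1}}$ and $\lambda_*=\beta\lambda_{\min}(\Gamma_*)$.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (7), $\|\tilde W^*(t)\|\le\alpha^*+b^*$ for all $t\ge t_0$. In particular, $\tilde W^*$ is UUB when $\|\hat W^*(t_0)\|\le\alpha^*+\epsilon^*$. If, in addition, Assumption 3 holds and $r$ is bounded, then $\bar\phi=\sup_t\|\phi(x(t))\|$ is finite and, for $t\ge T$,*

$$
\rho_*(t)\le\exp\{-\lambda_*(t-T)\}\rho_*(T)+\frac{\sqrt{\lambda_{\max}(\Gamma_*)}}{\lambda_*}\,c^*,
\qquad c^*=\frac{m\,\bar\delta\,\bar\phi^2}{p_f^2}. \tag{20}
$$

*Proof.* The first claim follows from (3). If $r$ is bounded, so is $x_m$, and Theorem 1 gives $\bar\phi<\infty$. Then $\|\phi_f\|\le\bar\phi/p_f$ and $\|\Delta_f\|\le\bar\delta\bar\phi/p_f$, so $\|v_*\|\le c^*$.

By (13), the law (12) is an instance of (15) in which the variables $e$ and $\psi$ of that model are identically zero, with

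$$
\theta=\hat W^*,\quad w=W^*,\quad G=\Gamma_*,\quad a=\alpha^*,\quad R=R_*,\quad v=v_* .
$$

By (14), Lemma 1 applies on $[T,\infty)$ with $\mu=\lambda_*$ and gives (20). ∎

**Remark 3.** As in [9], $\bar\phi$ depends on the trajectory. Let $\chi$ be the condition number of $\Gamma_*$. Then (20) gives $\limsup\|\tilde W^*\|\le\chi c^*/\beta$.

The factor $\chi$ can be lowered to $\sqrt\chi$. The first line of (17) gives $\rho_*\dot\rho_*\le-\|\tilde W^*\|(\beta\|\tilde W^*\|-c^*)$ for $t\ge T$. Write $\ell=\sqrt{\lambda_{\min}(\Gamma_*)}$, so that $\|\tilde W^*\|\ge\ell\rho_*$. For any $\eta>0$, it follows that $\dot\rho_*\le-\eta\ell$ whenever $\rho_*\ge(c^*+\eta)/(\beta\ell)$. Hence $\limsup\rho_*\le c^*/(\beta\ell)$, which gives $\limsup\|\tilde W^*\|\le\sqrt\chi\,c^*/\beta$.

### C. Performance Recovery for $\delta_W(t)=0$

For constant $W$, condition (7) holds for every $\alpha\ge\overline W$, including the radius printed in [9].

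**Theorem 3.** *Let Assumptions 1–3 hold with $\delta_W\equiv0$ and $\alpha\ge\overline W$. Fix $\nu$ with $0<\nu<\lambda$ and $\nu\le\lambda_*$, and put $k=\sigma\sqrt{\lambda_{\max}(\Gamma)\lambda_{\max}(\Gamma_*)}$. Then, for all $t\ge t_0$,*

$$
\rho_*(t)\le\exp\{-\nu(t-T)\}\rho_*(t_0), \tag{21}
$$

$$
\rho(t)\le\exp\{-\nu(t-t_0)\}\Big(\rho(t_0)+\frac{k\exp\{\nu T_{IE}\}}{\lambda-\nu}\,\rho_*(t_0)\Big). \tag{22}
$$

*Thus $e$, $\tilde W$ and $\tilde W^*$ converge to zero exponentially.*

*Proof.* Now $v_*=0$. Apply Lemma 1 to the secondary law, with $\mu=0$ on $[t_0,T]$ and $\mu=\lambda_*$ afterwards. This gives (21).

The primary forcing (19) is $d=\sigma\tilde W^*$, so $\|d\|_\Gamma\le k\rho_*$. Insert (21) into (16) and use

$$
\int_{t_0}^t\exp\{-\lambda(t-\tau)-\nu(\tau-T)\}\,d\tau\le\frac{\exp\{-\nu(t-T)\}}{\lambda-\nu}.
$$

This gives (22). ∎

**Remark 4.** Theorem 3 needs no bound on $r$, no restriction on the initial estimates beyond what Assumption 3 entails, and no ordering of the rates $\lambda$ and $\lambda_*$.

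## VII. Conclusion

The primary and secondary estimators of the dual adaptation controller share one error model, and all three stability theorems of [9] follow from the single estimate (16). Global ultimate boundedness holds when the true parameter stays in the primary projection ball and the secondary estimate is initialized in its admissible ball. The radius $\overline W+\bar\delta$ secures the first condition, which cannot be omitted. Under initial excitation, the same estimate bounds the nominal error for bounded references and gives exponential convergence for constant parameters.

## References

[1] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice Hall, 1989.

[2] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[3] M. M. Polycarpou and P. A. Ioannou, "A robust adaptive nonlinear control design," *Automatica*, vol. 32, no. 3, pp. 423–427, 1996.

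[4] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Trans. Autom. Control*, vol. 37, no. 6, 1992.

[5] E. Lavretsky, T. E. Gibson, and A. M. Annaswamy, "Projection operator in adaptive systems," arXiv:1112.4232.

[6] K. Chen and A. Astolfi, "Adaptive control for systems with time-varying parameters," *IEEE Trans. Autom. Control*, vol. 66, no. 5, 2021.

[7] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, no. 4, pp. 509–519, 1989.

[8] S. B. Roy, S. Bhasin, and I. N. Kar, "Combined MRAC for unknown MIMO LTI systems with parameter convergence," *IEEE Trans. Autom. Control*, vol. 63, no. 1, pp. 283–290, 2018.

[9] R. Goel and S. Basu Roy, "Composite adaptive control for time-varying systems with dual adaptation," arXiv:2206.01700, 2022. Journal version: *IEEE Trans. Autom. Control*, pp. 487–494, 2025, doi:10.1109/TAC.2024.3433672.

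[10] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[11] T. E. Gibson, A. M. Annaswamy, and E. Lavretsky, "On adaptive control with closed-loop reference models: Transients, oscillations, and peaking," arXiv:1304.7278, 2013.

[12] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," *IEEE Trans. Autom. Control*, pp. 5440–5447, 2022; arXiv:1911.03810.

[13] M. Kim, J. L. Brenes, F. Hadaegh, and S.-J. Chung, "Statistical learning of contractive dynamical representations for composite adaptive control," arXiv:2609.35758, 2026.

[14] V. H. P. Rodrigues and T. R. Oliveira, "Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree," arXiv:2612.00630, 2026.
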